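# A Sharp Limit on the Gain of Overlapping Interlinked Cycle Structures, and Polynomial Gains Beyond Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaddi and Rajan generalised interlinked cycle (IC) structures to overlapping interlinked cycle (OIC) structures, in which $s$ semi-inner vertex sets overlap along a polytree. We show that an OIC cover of length $\ell$ of any side-information graph can be turned into an IC cover of length at most $2\ell-1$. For covers without time sharing, this bound is attained for every $\ell$. The limit is caused by the polytree. Allowing an acyclic overlap pattern, we construct explicit graphs of broadcast rate $s$ whose best OIC covers have length $\Theta(s^{4/3})$, with or without time sharing. If two sets may also share many vertices, the length can be $\Omega(s^2/\log^2 s)$. Among such structures with no non-inner vertices, this is the largest possible length up to the logarithmic factor.

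## I. Introduction and Background

In the index coding problem of Birk and Kol [1], a sender broadcasts to receivers that each want one message and already hold some others. When every message is wanted by exactly one receiver, the problem is described by a side-information graph $G$. Its vertices are the messages, and an arc $x\to y$ means that the receiver of $x$ holds $y$.

The broadcast rate $\beta(G)$ is the infimum, over all message lengths and all linear or nonlinear codes, of the code length divided by the message length. The capacity is $1/\beta(G)$. Bar-Yossef, Birk, Jayram and Kol [2] proved that
$$\beta(G)\ge \mathrm{MAIS}(G), \tag{1}$$
where $\mathrm{MAIS}(G)$ is the largest order of an acyclic induced subgraph.

We write $[n]=\{1,\dots,n\}$, and $N^+[x]$ for $x$ together with its out-neighbours. All ranks are over the reals, and $\log$ has base two.

### A. Interlinked cycles and their covers

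Suppose that the vertices of a digraph are divided into a nonempty set of *inner* vertices and a set $V_{NI}$ of *non-inner* vertices. An *$I$-path* is a directed path between two distinct inner vertices whose internal vertices are non-inner. The digraph is an *IC structure* if the following hold.

- Each ordered pair of distinct inner vertices is joined by exactly one $I$-path.
- Each cycle contains at least two inner vertices.
- Each non-inner vertex lies on an $I$-path.

Cliques, cycles and single vertices are examples. Thapa, Ong and Johnson [3] introduced these structures and gave an optimal code of length $|V_{NI}|+1$. As in [4], we exclude cycles of non-inner vertices. Structures with such cycles are treated in [5], [6].

Vaddi and Rajan [4] replaced the inner set by $s$ *semi-inner* sets that overlap along a polytree, that is, an oriented tree. They showed that the resulting *OIC structures* have an optimal code of length $|V_{NI}|+s$. We call this number the *length* of the structure. The case $s=1$ gives the IC structures.

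To use either code on a general graph $G$, one covers $V(G)$ by vertex-disjoint subgraphs that are structures. Let $\ell_{IC}(G)$ and $\ell_{OIC}(G)$ be the least total lengths of such covers. With time sharing, the subgraphs receive nonnegative weights that total at least one at each vertex. Let $\ell^*_{IC}(G)$ and $\ell^*_{OIC}(G)$ be the least weighted total lengths. Of these four numbers, $\ell^*_{OIC}$ is the smallest and $\ell_{IC}$ is the largest.

Shanmugam, Dimakis and Langberg [7] bounded the gain of several earlier graph-based schemes over clique covers. Their work predates IC structures. Lubetzky and Stav [8] showed that binary scalar linear codes, which include OIC covers without time sharing, can be far from optimal. Their gap comes from the choice of field. That explanation is unavailable for our examples, which have optimal scalar linear codes over every field.

### B. Motivation for measuring the gain of overlap

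The examples in [4] show that an OIC structure need not be an IC structure. They do not show how much shorter its code can be, or whether the polytree is a serious restriction. We know of no earlier quantitative answer to either question.

**Motivating Example I.** Take $V_1=\{x_1,x_2,x_3\}$ and $V_2=\{x_3,x_4,x_5\}$. Let each of $x_1,x_3$ know the rest of $V_1$, let each of $x_4,x_5$ know the rest of $V_2$, and let $x_2$ know $x_1,x_4,x_5$. This is the first motivating example of [4], relabelled and with its non-inner vertex contracted. The XORs of $V_1$ and of $V_2$ form a code of length two. The cliques $\{x_1,x_2\}$, $\{x_3\}$, $\{x_4,x_5\}$ give length three, with one extra symbol for the common vertex.

**Motivating Example II.** Place $t^2$ messages in a square array, and take its rows and columns as the sets. There are now $t^2$ common vertices but only $2t$ sets, so one extra symbol per common vertex would be expensive. However, a cover may use some messages as non-inner vertices and so form IC structures much larger than any clique. We will see that its best length has order $t^{4/3}$.

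### C. Contributions

- We prove that $\ell_{IC}\le2\ell_{OIC}-1$ and $\ell^*_{IC}\le 2\ell^*_{OIC}$ for every graph (Theorem 1).
- For every $s$, we construct an OIC structure with $\beta=\ell_{OIC}=s$ and $\ell_{IC}=2s-1$ (Theorem 2).
- Using a complete bipartite overlap pattern with single common vertices, we construct graphs with $\beta=s$ for which all four cover lengths are $\Theta(s^{4/3})$ (Theorem 3).
- Allowing many common vertices per pair of sets, we construct graphs with $\beta=s$ and $\ell^*_{OIC}=\Omega(s^2/\log^2s)$. For structures with no non-inner vertices, the exponent two is optimal (Theorem 4).

## II. Overlap Structures

Let $D$ be an acyclic digraph on $s$ nodes, called the *pattern*. A graph $G$ is an *overlap structure with pattern $D$* if its inner vertices form a union of sets $V_a$, one for each node $a$, and the four conditions below hold.

**Condition 1.** Every inner vertex lies in one set (it is *private*) or in two sets (it is *common*). Every set has a private vertex. Two sets meet exactly when their nodes are adjacent in $D$.

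Let $P_a$ be the set of private vertices of $V_a$. For an arc $a\to b$, let $C_{ab}=V_a\cap V_b$. A vertex $x$ of $P_a$ or $C_{ab}$ has *home* $h(x)=a$. For a set $S$ of nodes, let $\partial S$ be the set of vertices lying in exactly one $V_a$ with $a\in S$.

**Condition 2.** Each inner vertex $x$ has a set of nodes $S(x)\ni h(x)$ such that $x\in\partial S(x)$ and every node of $S(x)$ is reachable from $h(x)$ by a directed path inside $S(x)$. There is exactly one $I$-path from $x$ to each other vertex of $\partial S(x)$, and no other $I$-path starts at $x$.

**Condition 3.** Every cycle contains at least two inner vertices.

**Condition 4.** Each non-inner vertex lies on an $I$-path, and there is one set $V_a$ in which all $I$-paths through that vertex end.

An *OIC structure* is the case in which $D$ is a polytree and every $C_{ab}$ has one element.

Condition 2 is a closed form of the rule in [4] that trades a common vertex for the rest of a child set. The third condition of [4] also forbids a cycle that meets $V_{h(x)}$ in $x$ alone. (The examples of [4] require that condition to be read for the home set.) We do not impose this for general patterns, and for polytrees it is automatic.

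To see this, put $a=h(x)$ and suppose that the next inner vertex after $x$ on a cycle lies outside $V_a$. Its home is in a component $T$ of $D-a$ attached by an arc $a\to b$ with $b\in S(x)$. No arc of $D$ leaves $T$. Hence an $I$-path from a vertex with home in $T$ ends at another such vertex or in $C_{ab}$. The cycle must therefore visit $C_{ab}$, and $x\notin C_{ab}$ because $a,b\in S(x)$.

### A. The code and its optimality

Call an overlap structure *plain* if it has no non-inner vertices. All our examples are plain. In a plain structure $N^+[x]=\partial S(x)$, and Conditions 3 and 4 hold trivially.

The code and the optimality argument of [4] apply to any plain structure. Send the XOR of each set $V_a$. The symbols indexed by $S(x)$ add up to the XOR of $N^+[x]$, from which $x$ is decoded. Over an arbitrary field, give each common vertex opposite signs in its two symbols.

Next, choose one private vertex from each set. These vertices induce an acyclic graph, since an arc from $P_a$ to $P_b$ requires $b$ to be reachable from $a$ in $D$. Finally, each $P_a$ and each $C_{ab}$ is a clique. By (1), every plain structure satisfies
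$$\beta(G)=\mathrm{MAIS}(G)=s,\qquad \ell_{IC}(G)\le s+|E(D)|\le \frac{s(s+1)}2. \tag{2}$$

### B. Overlap along a polytree

**Theorem 1.** An OIC structure with $s$ semi-inner sets has an IC cover of length at most $|V_{NI}|+2s-1$. Consequently, every side-information graph $G$ satisfies
$$\ell_{IC}(G)\le 2\ell_{OIC}(G)-1,\qquad \ell^*_{IC}(G)\le2\ell^*_{OIC}(G).$$

*Proof.* Let $H_a$ consist of $P_a$ and all $I$-paths between vertices of $P_a$. By Conditions 2 and 3, it is an IC structure with inner set $P_a$.

A non-inner vertex of $H_a$ lies on an $I$-path ending at a vertex that belongs only to $V_a$. By Condition 4, the graphs $H_a$ are therefore vertex-disjoint. Cover each remaining vertex by itself. The cost is one for each set, one for each non-inner vertex, and one for each of the $s-1$ common vertices.

Thus an OIC structure of length $L$ has an IC cover of length at most $2L-1$. Apply this to each member of a cover, keeping its weight in the case of time sharing. ∎

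This proof uses only properties that also hold in the original formulation of [4].

All our lower bounds start from one matrix. For an IC structure $H$, let $M_H$ be its adjacency matrix with the diagonal set to $+1$ at inner vertices and $-1$ at non-inner vertices.

**Lemma 1.** If $H$ is an IC structure of length $L$, then $\operatorname{rank}M_H\le L$.

*Proof.* Assign real numbers $z_x$ with sum zero to the $N$ inner vertices. For each non-inner vertex $v$, put $z_v=\sum_{v\to w}z_w$. This is well defined because the non-inner vertices induce an acyclic graph. The non-inner rows of $M_Hz$ then vanish.

For an inner vertex $x$, expand $\sum_{x\to w}z_w$ until only inner vertices remain. Each inner vertex $y\ne x$ appears once, by uniqueness of $I$-paths. The vertex $x$ does not appear, since no cycle has $x$ as its only inner vertex. The sum is therefore $-z_x$, and $M_Hz=0$. Hence $\operatorname{rank}M_H\le |V(H)|-(N-1)=L$. ∎

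Rank alone cannot give our bounds, since the codes behind (2) also work over the reals. We will use the additional fact that the inner rows of $M_H$ have entries in $\{0,1\}$.

**Theorem 2.** For every $s\ge1$ there is an OIC structure $G_s$ with
$$\beta(G_s)=\ell_{OIC}(G_s)=s,\qquad \ell_{IC}(G_s)=2s-1.$$

*Proof.* Let $G_s$ be plain, with pattern $1\to2\to\cdots\to s$. Let $c_i$ be the common vertex of $V_i$ and $V_{i+1}$, and put $S(c_i)=\{i\}$. For each $1\le i\le j\le s$, place in $P_i$ exactly $2s$ vertices *of type $(i,j)$*, with $S(x)=\{i,\dots,j\}$. Such a vertex has
$$N^+[x]=\{c_{i-1}\}\cup P_i\cup\dots\cup P_j\cup\{c_j\},$$
where $c_0$ and $c_s$ are omitted. In view of (2), it remains to show that $\ell_{IC}(G_s)\ge 2s-1$.

Suppose that an IC cover has length at most $2s-2$. Let $M$ be the direct sum of the matrices $M_H$ of its members. By Lemma 1, $\operatorname{rank}M\le2s-2$.

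The vectors that are constant on each $P_i$ form a space of dimension $2s-1$. So some nonzero vector $z$ in this space satisfies $Mz=0$. Write $\alpha_i$ for its value on $P_i$ and $\gamma_i$ for its value at $c_i$, and put $\gamma_0=\gamma_s=0$. We obtain two kinds of relations.

- **(a)** For $i<s$, the row of $c_i$ gives a vanishing combination of $\gamma_{i-1},\alpha_i,\gamma_i$ in which $\gamma_i$ has coefficient $\pm1$.
- **(b)** The cover has fewer than $2s$ non-inner vertices, so some vertex of each type $(i,j)$ is inner in the cover. Its row gives a vanishing combination of $\gamma_{i-1},\alpha_i,\dots,\alpha_j,\gamma_j$. All coefficients are nonnegative, and that of $\alpha_i$ is positive.

Call $i$ *active* if $\alpha_i\ne0$ and $\alpha_i\gamma_{i-1}\ge0$. The least $i$ with $(\alpha_i,\gamma_i)\ne(0,0)$ is active: it has $\gamma_{i-1}=0$, and (a) excludes $\alpha_i=0\ne\gamma_i$.

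Let $i$ be the largest active index. Replacing $z$ by $-z$ if necessary, assume that $\alpha_i>0$ and $\gamma_{i-1}\ge0$. Relation (b) for type $(i,s)$ shows that $\alpha_j<0$ for some $j>i$. Take the least such $j$. Relation (b) for type $(i,j-1)$ then forces $\gamma_{j-1}<0$. Hence $j$ is active, contradicting the choice of $i$. ∎

### C. Overlap along an acyclic pattern

By (2), enlarging the sets $C_{ab}$ of a plain structure on a polytree still leaves an IC cover of length at most $2s-1$. We therefore change the pattern.

Define the plain structure $\Gamma_t$ as follows. Its pattern has $t$ row nodes, $t$ column nodes, and an arc from every row node to every column node. Row $a$ and column $b$ share one vertex $x_{a,b}$. Each set has one private vertex $x$, with $S(x)=\{h(x)\}$. The set $S(x_{a,b})$ consists of row $a$ and all columns $b'>b$. Thus
$$x_{a',b'}\in N^+[x_{a,b}]\iff (a'=a,\ b'\le b)\ \text{ or }\ (a'\ne a,\ b'>b). \tag{3}$$

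**Example 1.** In $\Gamma_2$, let $p_a$ and $p'_b$ be the private vertices of row $a$ and column $b$. The code consists of $y_a=p_a\oplus x_{a,1}\oplus x_{a,2}$ and $y'_b=p'_b\oplus x_{1,b}\oplus x_{2,b}$. Each private vertex is decoded from the symbol of its own set. The common vertices are decoded as follows.

| Message | Symbols added | Side information removed |
|---|---|---|
| $x_{1,1}$ | $y_1,\ y'_2$ | $p_1,\ p'_2,\ x_{2,2}$ |
| $x_{1,2}$ | $y_1$ | $p_1,\ x_{1,1}$ |
| $x_{2,1}$ | $y_2,\ y'_2$ | $p_2,\ p'_2,\ x_{1,2}$ |
| $x_{2,2}$ | $y_2$ | $p_2,\ x_{2,1}$ |

**Theorem 3.** The graph $\Gamma_t$ has $t^2+2t$ vertices and broadcast rate $2t$, and
$$\frac{t^{4/3}}{18}\le \ell^*_{OIC}(\Gamma_t)\le\ell_{IC}(\Gamma_t)=O(t^{4/3}).$$

*Proof.* See Appendix A. ∎

We next allow large overlaps. For $s\ge2$, define the plain structure $\Lambda_s$ on the pattern with all arcs $a\to b$, $1\le a<b\le s$. Each set again has one private vertex $x$, with $S(x)=\{h(x)\}$. The set $C_{ab}$ has one vertex $x_{a,b,\sigma}$ for each $\sigma\in\{-1,1\}^s$ with $\sigma_a=1$ and $\sigma_b=-1$. Put
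$$S(x_{a,b,\sigma})=\{c\ge a:\sigma_c=1\}.$$
The number of vertices of $\Lambda_s$ is exponential in $s$.

**Theorem 4.** For $s\ge2$, the graph $\Lambda_s$ has broadcast rate $s$, and
$$\ell^*_{OIC}(\Lambda_s)\ge\frac{s(s-1)}{804\log^2s}.$$
Every plain overlap structure of broadcast rate $s$ has $\ell_{IC}\le s(s+1)/2$.

*Proof.* See Appendix B. ∎

Two questions are not settled here. Theorem 2 concerns covers without time sharing, so the best constant in $\ell^*_{IC}\le2\ell^*_{OIC}$ may be smaller than two. For plain structures with single common vertices, the worst-case exponent of the cover length lies between $4/3$ and $2$.

## Appendix A: Proof of Theorem 3

No two common vertices of $\Gamma_t$ know each other, so (3) is a *fooling-set pattern*. Other such patterns on $n$ points support real matrices with nonzero diagonal and rank $O(\sqrt n)$ [9], and even zero-one matrices of rank $n^{1/2+o(1)}$ [10]. The next lemma shows that, for our pattern, zero-one matrices need rank $\Omega(n^{2/3})$.

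Its first step is a special case of minimal rank completion for triangular matrices (see Woerdeman [11]), which we prove directly. The use of entrywise products to bound the rank of fooling-set matrices goes back to [12].

**Lemma 2.** Let $X\subseteq[t]^2$. Let $M$ be a zero-one matrix indexed by $X$, with ones on the diagonal. Suppose that its entry in row $(a,b)$ and column $(a',b')$ is zero unless the right side of (3) holds. Then
$$|X|\le8t^{2/3}\operatorname{rank}M.$$

*Proof.* Put $r=\operatorname{rank}M$. Let $X_a$ be the set of elements of $X$ with first coordinate $a$. Call the position $((a,b),(a',b'))$ *lower* if $b'\le b$.

*Step 1: completing the lower part.* We construct a matrix $\Delta=\bigoplus_a\Delta_a$, with $\Delta_a$ indexed by $X_a$, that agrees with $M$ at all lower positions and has rank at most $r$.

Call $(a,b)\in X$ a *pivot* if, on the columns $(a,b')$ with $b'\le b$, its row is not a linear combination of the rows $(a,b'')$ with $b''>b$.

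The pivot rows of $M$ are linearly independent. Otherwise, take a dependence among them and a row $(a,b)$ occurring in it with $b$ least. On the columns $(a,b')$ with $b'\le b$, every occurring row outside $X_a$ vanishes by (3). The dependence then contradicts the definition of a pivot. So there are at most $r$ pivots.

Build the rows of $\Delta_a$ in decreasing order of $b$. For a pivot, copy the row of $M$ on $X_a$. For a non-pivot, take the coefficients that witness this fact and apply them to the rows of $\Delta_a$ already built. By induction, the lower entries agree with those of $M$. The rank of $\Delta_a$ is at most the number of pivots in $X_a$, so $\operatorname{rank}\Delta\le r$.

*Step 2: using the zero-one entries.* The matrix $Z=M-\Delta$ has rank at most $2r$ and vanishes at lower positions. Writing $\circ$ for the entrywise product, put
$$E=\Delta\circ\Delta-\Delta,\qquad F=Z\circ Z-Z.$$
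Both vanish at lower positions, where $\Delta=M$ and $Z=0$. Both also vanish when $a\ne a'$, where $\Delta=0$ and $Z=M$. At the remaining positions we have $M=0$ and $Z=-\Delta$, so $E-F=-2\Delta$.

Let $M^0$ be obtained from $M$ by setting all entries with $a\ne a'$ to zero. We have shown that
$$M^0=\Delta+\tfrac12(E-F). \tag{4}$$
When $X$ is ordered by the second coordinate, $M^0$ is triangular with ones on the diagonal.

*Step 3: counting ranks.* If $W$ is a square matrix of order at most $n$ and rank $k$, then $\operatorname{rank}(W\circ W)\le k^2$. Hence
$$\operatorname{rank}(W\circ W-W)\le\min\{n,2k^2\}\le k\sqrt{2n}. \tag{5}$$

Put $g=\lceil t^{1/3}\rceil$, and divide $[t]$ into $\lceil t/g\rceil$ intervals $Q$ of size at most $g$. A subscript $Q$ denotes the principal submatrix on the elements with second coordinate in $Q$. By (4),
$$|X|=\sum_Q\operatorname{rank}M^0_Q\le\sum_Q\big(\operatorname{rank}\Delta_Q+\operatorname{rank}E_Q+\operatorname{rank}F_Q\big).$$

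The matrices $E$ and $Z$ are block triangular for this division. For each of them, the ranks of the diagonal blocks therefore sum to at most the rank of the whole matrix. Apply (5) to each $\Delta_a$, of order at most $t$, and to each $Z_Q$, of order at most $gt$. This gives
$$\sum_Q\operatorname{rank}E_Q\le\operatorname{rank}E\le r\sqrt{2t},\qquad 
\sum_Q\operatorname{rank}F_Q\le 2r\sqrt{2gt}.$$
Also $\sum_Q\operatorname{rank}\Delta_Q\le r\lceil t/g\rceil$. Since $t^{1/3}\le g\le2t^{1/3}$, these three bounds are at most $2rt^{2/3}$, $4rt^{2/3}$ and $2rt^{2/3}$ respectively. ∎

### The lower bound

The broadcast rate of $\Gamma_t$ is given by (2). Let $H$ be an IC structure of length $L$ in $\Gamma_t$. Consider the principal submatrix of $M_H$ on those vertices $x_{a,b}$ that are inner in $H$. By Lemmas 1 and 2, there are at most $8t^{2/3}L$ such vertices.

Since $H$ has $L-1$ non-inner vertices, it contains at most $9t^{2/3}L$ of the $t^2$ common vertices. Summing over a weighted cover gives $\ell^*_{IC}(\Gamma_t)\ge t^{4/3}/9$. Theorem 1 now gives $\ell^*_{OIC}(\Gamma_t)\ge t^{4/3}/18$.

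### The upper bound

We divide pairs of vertices into products, in the spirit of Amano's ordered biclique partition of size $O(n^{2/3})$ [13]. Each product is then realised by two non-inner vertices.

Put
$$q=\lceil t^{1/3}\rceil,\qquad c=\left\lceil \frac{3q^4}{\lfloor t/2\rfloor}\right\rceil=O(t^{1/3}).$$
We may assume that $t$ is large enough that $2c<t$. Divide the rows into two sets $R,R'$, each of size at least $\lfloor t/2\rfloor$. We build an IC structure with inner set
$$I=\{x_{a,b}:a\in R,\ c<b\le t-c\}.$$

For $a\in R'$ and $k\in[c]$, call the arc $x_{a,t+1-k}\to x_{a,k}$ a *relay*. There are at least $3q^4$ relays, and they are vertex-disjoint. By (3), every vertex of $I$ has an arc to the tail of every relay and an arc from its head.

Write $a-1=qu+i$ and $b-1=qw+j$ with $0\le i,j<q$, and put $v=(i,j)$. This gives $x_{a,b}$ a unique label $(u,v,w)$, in which each coordinate takes at most $q^2$ values. For $x=(u,v,w)$ and $y=(u',v',w')$ in $I$, exactly one of the following holds:

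1. $u'\ne u$ and $w'\le w$;
2. $u'=u$ and $v'\ne v$;
3. $v'=v$ and $w'>w$;
4. $u'=u$, $v'=v$ and $w'\le w$;
5. $u'\ne u$, $v'\ne v$ and $w'>w$.

In cases 4 and 5, either $x=y$ or $x\to y$ is an arc by (3). Keep all these arcs.

The pairs in case 1 split into at most $q^4$ products $A\times B$, according to the value of $(u,w)$. The same holds for case 2 using $(u,v)$, and for case 3 using $(v,w)$. Give each nonempty product its own relay. Keep that relay, the arcs from $A$ to its tail, and the arcs from its head to $B$.

Every ordered pair of distinct vertices of $I$ now has exactly one $I$-path. The pairs $(x,x)$ fall in case 4, so $A\cap B=\emptyset$ for every product. Hence every cycle has at least two inner vertices, and we have an IC structure.

Exchanging $R$ and $R'$ gives a second IC structure, disjoint from the first. Cover all other vertices singly. Exactly $2ct+2t$ vertices lie outside the two inner sets, so the total length is $2+2ct+2t=O(t^{4/3})$. ∎

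## Appendix B: Proof of Theorem 4

We use two known tools. The first is Bonami's hypercontractive inequality [14, Theorem 9.21]. If $\varphi$ is a real polynomial of degree at most two and $\sigma$ is uniform on $\{-1,1\}^s$, then
$$\mathbb E|\varphi(\sigma)|^p\le (p-1)^p\big(\mathbb E\,\varphi(\sigma)^2\big)^{p/2}\qquad\text{for all real }p\ge2. \tag{6}$$

The second is a form of the isotropic scaling of Barthe [15] and Forster [16]. Passing to a subfamily before scaling also appears in [17]. We include a proof of the form needed here.

**Lemma 3.** Let $(u_e)_{e\in F}$ be a finite nonempty family of nonzero real vectors whose span has dimension at most $L$. There are a nonempty set $F'\subseteq F$, positive numbers $d_e$, and an orthogonal projection $\Pi$ on $\mathbb R^{F'}$ such that
$$\Pi_{ee}\le \frac{2L}{|F|}\quad(e\in F'),\qquad \sum_{e\in F'}z_ed_eu_e=0\quad(z\in\ker\Pi).$$

*Proof.* Choose a nonempty $F'$ minimising $\eta=\dim\operatorname{span}\{u_e:e\in F'\}/|F'|$. Then $0<\eta\le L/|F|$. Put $n=|F'|$ and identify the span with $\mathbb R^{\eta n}$. For $\tau\in\mathbb R^{F'}$, let $U_\tau$ be the matrix with columns $\exp(\tau_e/2)\,u_e$, and put
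$$f(\tau)=\ln\det(U_\tau U_\tau^{T})-\eta\sum_e\tau_e.$$

By the Cauchy–Binet formula, there is a constant $\kappa>0$ such that $\det(U_\tau U_\tau^T)\ge\kappa\exp\big(\sum_{e\in B}\tau_e\big)$ for every $\tau$ and every basis $B\subseteq F'$. Given $\tau$, number $F'$ so that $\tau_1\ge\dots\ge\tau_n$, and choose $B$ greedily in this order. By the choice of $F'$, we have $|B\cap[j]|\ge\eta j$, with equality for $j=n$. Summation by parts gives
$$f(\tau)\ge\ln\kappa+\sum_{j<n}(\tau_j-\tau_{j+1})\big(|B\cap[j]|-\eta j\big)\ge\ln\kappa.$$

Therefore $f(\tau)+\eta\sqrt{1+\|\tau\|^2}$ attains a minimum. At a minimiser, every partial derivative of $f$ is at most $\eta$. These derivatives equal $\Pi_{ee}-\eta$, where $\Pi=U_\tau^T(U_\tau U_\tau^T)^{-1}U_\tau$. Hence $\Pi_{ee}\le2\eta$. Since $\ker\Pi=\ker U_\tau$, we can take $d_e=\exp(\tau_e/2)$. ∎

### Bounding one IC structure

Let $H$ be an IC structure of length $L$ in $\Lambda_s$, and put $p=5\log s$. Let $F$ be the set of pairs $e=(a,b)$ for which at least $|C_{ab}|/s^2$ vertices of $C_{ab}$ are inner in $H$. We claim that
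$$|F|<8p^2L. \tag{7}$$

Suppose not. Restrict $M_H$ to its inner rows and columns. For $e\in F$, let $u_e$ be the sum of the columns that belong to $C_e$. These vectors are nonnegative and nonzero. By Lemma 1, their span has dimension at most $L$. Lemma 3 gives $F'$, $d_e$ and $\Pi$ with $\Pi_{ee}\le1/(4p^2)$.

For $\sigma\in\{-1,1\}^s$, define $\chi(\sigma)\in\mathbb R^{F'}$ by $\chi_{(a,b)}(\sigma)=-\sigma_a\sigma_b$. For uniform $\sigma$, these coordinates are orthonormal. So $(\Pi\chi)_e$ is a polynomial of degree at most two with mean square $\sum_{e'}\Pi_{ee'}^2=\Pi_{ee}$. By (6) and Markov's inequality,
$$\Pr\big[|(\Pi\chi)_e|\ge1\big]\le 2^{-p}=s^{-5}.$$
Since $|F'|<s^2/2$, the probability that this occurs for some $e\in F'$ is less than $1/(2s^3)\le1/(4s^2)$.

Choose $(a,b)\in F'$ with $a$ least. By the definition of $F$, with probability at least $1/(4s^2)$ we have $\sigma_a=1$, $\sigma_b=-1$, and $x_{a,b,\sigma}$ is inner in $H$. We can therefore fix such a $\sigma$ for which also $|(\Pi\chi)_e|<1$ for all $e\in F'$.

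Put $x=x_{a,b,\sigma}$ and $z=\chi-\Pi\chi$. Then $z\in\ker\Pi$, and $z_e>0$ whenever $\chi_e=1$. The $x$-coordinate of the relation in Lemma 3 reads
$$\sum_{e\in F'}z_ed_eu_e(x)=0. \tag{8}$$

Suppose that $u_e(x)>0$, where $e=(a',b')\in F'$. Then $C_e$ meets $N^+[x]=\partial S(x)$, so exactly one of $a',b'$ lies in $S(x)$. Both are at least $a$, so $\sigma_{a'}\ne\sigma_{b'}$, and hence $z_e>0$. Thus every term of (8) is nonnegative. The term for $e=(a,b)$ is positive, because the diagonal entry of $M_H$ at $x$ is one. This contradiction proves (7).

### Bounding a cover

Give each common vertex of $\Lambda_s$ mass $2^{2-s}$, and each private vertex mass zero. Every $C_{ab}$ then has mass one, and the total mass is $\binom s2$.

The inner vertices of $H$ have mass at most $|F|+\binom s2/s^2$. Its non-inner vertices have mass at most $L-1$. By (7), $H$ has mass less than $(8p^2+1)L\le201L\log^2s$. Summing over a weighted cover gives
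$$\ell^*_{IC}(\Lambda_s)\ge\frac{s(s-1)}{402\log^2s}.$$
Theorem 1 gives the stated bound on $\ell^*_{OIC}$. The other assertions of Theorem 4 follow from (2). ∎
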